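# MODEL VALIDATION AND THE LUCAS CRITIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which self-confirming model survives optimal specification testing. An agent fits linear models by least squares, uses them to set a continuous policy in a smooth static economy with Gaussian shocks of known variance, and starts afresh after each rejection. The models are identified at every fixed policy, and their equilibria are regular. We prove that under an optimal sequential test a model survives $n$ periods with probability $n^{-\kappa+o(1)}$, where $\kappa$ is an explicit index of its error about the marginal effect of policy. One test attains this exponent in all such economies at once. Suppose that this test is used and that each model is retried with probability bounded away from zero. If the smallest index on the menu is below one, then models with (nearly) the smallest index are used almost always, at any significance level. If it is above one, every model is used a positive fraction of the time. In the first case, when policy responds to estimates and the true payoff is strongly concave, the long run loss is at most proportional to the smallest index. A menu made up entirely of false models can therefore deliver the optimal policy.

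JEL Classification Numbers: C120, D830, E590

## 1. Introduction

In a self-confirming equilibrium, a decision maker's model correctly predicts the consequences of the policy he uses, although it may be wrong about every other policy (Fudenberg and Levine (1993), Sargent (1999)). Such a model is open to the Lucas (1976) critique, but equilibrium data cannot reveal the error. Since many wrong models are self-confirming, the concept often says little about which policy will be observed.

Cho and Kasa (2006, 2015) proposed that specification testing should make the selection. Their agent keeps a model until it is rejected and then tries another. Learning has a constant gain, rejections come from rare escapes, and the *dominant* model is identified, as the gain vanishes, with the largest large deviation rate function. This leaves three questions. What is the best test when the data are generated by the agent's own learning? What economic property makes a model dominant? Does dominance have anything to do with good policy?

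This paper answers these questions for least squares learning in static Gaussian economies. The agent proceeds as follows.

(1) He has a menu of linear models. Each fixes a conjecture about the effects of policy and leaves free some coefficients that can be estimated at any given policy.

(2) He estimates the current model from the data collected since its adoption, and follows the policy it recommends.

(3) He monitors the model with a sequential test of fixed significance level.

(4) After a rejection he selects a model by any rule that gives each one a chance, and starts again.

The analysis turns on the fact that a learner is never exactly at equilibrium. After $t$ periods his estimate is off by an amount of order $t^{-1/2}$, and so is his policy. A model that is wrong about the marginal effect of policy then mispredicts by the same order. These errors vanish, but their squares add up to a multiple of $\log t$. The relevant multiple is
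$$
\kappa=\tfrac12\operatorname{tr}(\Gamma\,\Omega\,\Gamma').
$$
Here $\Gamma$ is the gap between the true and the perceived marginal effect of policy at equilibrium, and $\Omega/t$ is the sampling covariance that the model attributes to its own recommendation. We call $\kappa$ the *Lucas index*.

There are three results, all under the identification and regularity assumptions of Section 2. The first is a Neyman–Pearson theorem for endogenous data (Theorem 3.4). No valid test can make the probability of surviving $n$ periods smaller than $n^{-\kappa+o(1)}$, and one test attains this bound without knowledge of the true economy.

The second is a selection theorem for that test (Theorem 3.5). If the smallest index is below one, then with probability one the agent spends almost all his time near the equilibria that minimize the index, or nearly minimize it if the menu is infinite. No limit is taken in the gain or in the significance level, and no equilibrium is assumed to be stable under learning. If the smallest index is above one, there is no such selection.

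The third concerns welfare (Theorem 3.6). Suppose that the smallest index is below one, that policy responds to estimates in every direction, and that the true payoff is strongly concave. Then the long run loss is bounded by a multiple of the smallest index. It is zero if the indices come arbitrarily close to zero, even though every model may be false and the agent never compares payoffs across models.

Three examples follow. A monopolist with only linear demand models charges approximately the optimal price almost always. In a cobweb economy, validation can select an equilibrium that is unstable under learning. In a version of Sargent's economy, the Keynesian Phillips curve has an index of about 35.

Several strands of earlier work are related. Bray and Savin (1986) asked whether learners can detect the misspecification that their own learning creates. That recursive estimation generates variation of order $\log n$ in a regressor goes back to Lai and Robbins (1979), and Christopeit and Massmann (2010) study the consistent estimation of feedback coefficients from the variation that learning generates. What is added here is the optimal error exponent and its consequences for selection. The proof adapts the change of measure behind Stein's lemma (Dembo and Zeitouni (1998)) to a logarithmic time scale and a composite null. Two of the four components of our test are versions of the stability diagnostics of Brown, Durbin, and Evans (1975) and Chu, Stinchcombe, and White (1996). Random reselection after a rejection is due to Foster and Young (2003).

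With finitely many actions, Ba (2021) shows that a model with a suitably absorbing self-confirming equilibrium can persist against any competitor. A strict best response among finitely many actions does not react to small estimation errors, which corresponds to $\Omega=0$ and hence $\kappa=0$. Jin (2026), also with finitely many actions, selects among equally well fitting beliefs by their complexity. Kaji, Kandori, and Yamamoto (2026) show that a Bayesian who must learn a slope from his own smooth policy generally fails to do so. Here such a slope is part of a model, and changes only upon rejection. Besbes and Zeevi (2015) and Cho and Libgober (2022) obtain optimal prices from linear demand models by perturbing prices deliberately. Our agent adds no perturbation, and need not carry any information from one model to the next.

Section 2 describes the validation process. Section 3 proves the results. Section 4 presents the examples, and Section 5 concludes.

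## 2. Models, Tests, and Validation Dynamics

Throughout, $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix, and $\ell_n=1+\log n$.

2.1. **The Economy.** In each period the agent chooses a policy $a_t$ from a compact convex set $A\subset\mathbb R^d$ and observes
$$
y_t=f(a_t)+\varepsilon_t\in\mathbb R^m. \tag{2.1}
$$
The shocks are i.i.d. $N(0,I)$; any known nonsingular covariance can be normalized in this way. The function $f$ is unknown to the agent and is $C^2$ on a neighborhood of $A$.

2.2. **Models and Learning.** A model asserts that
$$
y_t=g(a_t)+X(a_t)\theta+\varepsilon_t\qquad\text{for some }\theta\in\Theta. \tag{2.2}
$$
It comes with a policy function $\sigma:\mathbb R^k\to A$ and a fixed initial belief $\theta_1\in\Theta$.

**Assumption 2.1.** *The set $\Theta\subset\mathbb R^k$ is compact, $g$ and $X$ are $C^2$ on a neighborhood of $A$, and $\sigma$ is Lipschitz. For some $c>0$, $X(a)'X(a)\ge cI$ for all $a\in A$.*

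The last condition says that $\theta$ is identified at every fixed policy. We call the time between the adoption of a model and its rejection a *spell*. Within a spell, dates are counted from adoption. Writing $X_s=X(a_s)$, the agent sets
$$
a_n=\sigma(\theta_n),\qquad
\theta_{n+1}=\Big(\sum_{s\le n}X_s'X_s\Big)^{-1}\sum_{s\le n}X_s'\big(y_s-g(a_s)\big). \tag{2.3}
$$
This is recursive least squares with gain $1/n$. A projection facility, if desired, is part of $\sigma$. Let $\mathsf P$ be the law of the data generated by (2.1) and (2.3). Let $\mathsf Q_\theta$ be the law generated by (2.2) and (2.3).

2.3. **Self-Confirming Equilibria.** The prediction error of belief $\theta$ at its own policy is
$$
\Psi(\theta)=f(\sigma(\theta))-g(\sigma(\theta))-X(\sigma(\theta))\theta .
$$
The set of *self-confirming equilibria* is $\mathcal E=\{\theta\in\Theta:\Psi(\theta)=0\}$.

**Assumption 2.2.** *The set $\mathcal E$ is finite, possibly empty. On the $c$-neighborhood of $\mathcal E$, $\sigma$ is $C^2$ with bounded derivatives. For all $\theta\in\Theta$,*
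$$
|\Psi(\theta)|\ge c\min\{1,\operatorname{dist}(\theta,\mathcal E)\}.
$$

By compactness, this holds for small $c$ if $\sigma$ is $C^2$ near each equilibrium and $D\Psi$ has rank $k$ there. Equilibria need not be unique or stable. Define
$$
\Gamma(\theta)=D_a\big[f(a)-g(a)-X(a)\theta\big]_{a=\sigma(\theta)},\qquad
V(\theta)=\big[X(\sigma(\theta))'X(\sigma(\theta))\big]^{-1},
$$
and, where $\sigma$ is differentiable, $\Omega(\theta)=D\sigma(\theta)V(\theta)D\sigma(\theta)'$.

**Definition 2.3.** *The Lucas index of an equilibrium $\theta$ is*
$$
\kappa(\theta)=\tfrac12\operatorname{tr}\big[\Gamma(\theta)\Omega(\theta)\Gamma(\theta)'\big]. \tag{2.4}
$$
*The index $\kappa$ of a model is the smallest index of its equilibria, and is $\infty$ if it has none.*

2.4. **Testing.** A test is a stopping time $\tau$, the date of rejection. It has *level* $\alpha\in(0,1)$ if $\mathsf Q_\theta(\tau<\infty)\le\alpha$ for all $\theta\in\Theta$. This is the actual level, since $\mathsf Q_\theta$ includes the dependence of policy on past data. When the model is false, the Type II error at date $n$ is $\mathsf P(\tau>n)$.

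The test we construct is as follows. For $\theta\in\Theta$, write
$$
e_s=y_s-g(a_s)-X_s\theta,\qquad \delta_s=\theta_s-\theta
$$
for the residual and the estimation error implied by $\theta$. With sums over $s\le n$, let
$$
T_n(\theta)=\max\left\{
\frac{\sqrt n\,|\delta_n|}{\ell_n^{1/8}},\;
\frac{|\sum e_s|}{\sqrt n\,\ell_n^{1/8}},\;
\frac{|\sum e_s\delta_s'|}{\ell_n^{3/4}},\;
\frac{|\sum \delta_s\delta_s'-V(\theta)\log n|}{\ell_n^{3/4}}
\right\}.
$$
The first two entries check the recursive estimates and the cumulated residuals. The third checks that the agent's own estimation errors do not predict the residuals. The fourth checks that the estimates fluctuate as much as the model says they should. Given a threshold $L$, set
$$
\mathcal C_n=\{\theta\in\Theta:T_s(\theta)\le L\text{ for all }s\le n\},\qquad
\tau_L=\inf\{n:\mathcal C_n=\emptyset\}. \tag{2.5}
$$
The test makes no use of $f$.

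2.5. **Validation.** The menu $\mathcal M$ is a finite or countable set of models satisfying Assumptions 2.1 and 2.2. If it is infinite, we require the assumptions to hold uniformly. That is, there is a common $c$, and there are common bounds on $\Theta$, on the number of equilibria, on the $C^2$ norms of $g$ and $X$, and on the Lipschitz constant and the stated derivatives of $\sigma$.

Each spell uses (2.3) and (2.5), started afresh. The threshold $L$ is fixed, and is large enough that the tests have some level $\alpha<1$. At the start of every spell, model $i$ is selected with conditional probability at least $\pi_i>0$, whatever the history. Selection may be blind, or it may strongly favor the best fitting model. A rejected model may be selected again. Let
$$
\kappa^*=\inf_{i\in\mathcal M}\kappa_i .
$$

## 3. Analysis

The letter $C$ denotes a constant that may change from line to line. It may depend on thresholds, but not on $n$, on $\theta$, or on the model in the menu. We first show that the test can be given any level.

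**Lemma 3.1.** *Under Assumption 2.1, $\mathsf Q_\theta(\sup_nT_n(\theta)>L)\to0$ as $L\to\infty$, uniformly over $\theta\in\Theta$ and over the menu.*

*Proof.* Write $Y_n=O^*(b_n)$ if $\sup_n|Y_n|/b_n$ is bounded in $\mathsf Q_\theta$-probability, uniformly over $\theta$ and the menu. We use the Hájek–Rényi inequality in the form due to Chow (1960). If $M_n$ is a square integrable martingale with $M_0=0$, and $b_n>0$ is nondecreasing, then
$$
\Pr\Big(\sup_n|M_n|/b_n>x\Big)\le x^{-2}\sum_s \mathsf E|M_s-M_{s-1}|^2/b_s^2 .
$$
Thus $M_n$ is $O^*(n^{3/5})$, $O^*(\ell_n^{3/4})$ or $O^*(1)$ if its increments have second moments at most $C$, $C/s$ or $C/s^2$, respectively.

Under $\mathsf Q_\theta$ the $e_s$ are i.i.d. $N(0,I)$, and
$$
\delta_{n+1}=R_n^{-1}\sum_{s\le n}X_s'e_s,\qquad R_n=\sum_{s\le n}X_s'X_s\ge cnI .
$$
Hence $\mathsf E|\delta_s|^2\le C/s$ and $\delta_n=O^*(n^{-2/5})$. The first of these bounds gives $\sum e_s\delta_s'=O^*(\ell_n^{3/4})$, which controls the third entry of $T_n$.

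Let $\bar X=X(\sigma(\theta))$ and $V=V(\theta)$. Since $|X_s-\bar X|\le C|\delta_s|$,
$$
nR_n^{-1}-V=O^*(n^{-2/5}),\qquad \sum_{s\le n}(X_s-\bar X)'e_s=O^*(\ell_n^{3/4}).
$$
With $\bar e_n=n^{-1}\sum_{s\le n}e_s$, it follows that
$$
\delta_{n+1}=V\bar X'\bar e_n+O^*(n^{-4/5}). \tag{3.1}
$$
By the law of the iterated logarithm, $\bar e_n=O^*(n^{-1/2}\ell_n^{1/8})$. This controls the first two entries.

For the fourth entry, let $U_s=s\,\bar e_s\bar e_s'$, with $\bar e_0=0$. Then
$$
U_s-U_{s-1}=-\frac{s-1}{s}\,\bar e_{s-1}\bar e_{s-1}'
+\frac{s-1}{s}\big(\bar e_{s-1}e_s'+e_s\bar e_{s-1}'\big)+\frac{e_se_s'}{s}.
$$
Sum over $s\le n$. The left side gives $U_n=O^*(\ell_n^{1/4})$. The middle terms on the right form a martingale that is $O^*(\ell_n^{3/4})$. The last terms sum to $I\log n+O^*(1)$. Since $\sum|\bar e_{s-1}|^2/s=O^*(1)$, we obtain
$$
\sum_{s<n}\bar e_s\bar e_s'=I\log n+O^*(\ell_n^{3/4}).
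$$
By (3.1), $\delta_{s+1}\delta_{s+1}'=V\bar X'\bar e_s\bar e_s'\bar XV+O^*(s^{-6/5})$. Because $V\bar X'\bar XV=V$, this yields $\sum_{s\le n}\delta_s\delta_s'=V\log n+O^*(\ell_n^{3/4})$. □

The next step evaluates the likelihood of a history that passes the test. Let $\Lambda_n(\theta)$ be the density of $\mathsf P$ with respect to $\mathsf Q_\theta$ on the first $n$ observations. For $\theta\in\Theta$ within distance $c/2$ of $\mathcal E$, set $K(\theta)=\Gamma(\theta)D\sigma(\theta)$. Elsewhere set $K(\theta)=0$. Extend (2.4) to all of $\Theta$ by $\kappa(\theta)=\frac12\operatorname{tr}(KVK')$. For a constant $L'$, define the event
$$
G_n(\theta)=\big\{T_n(\theta)\le L'\ \text{ and }\ |\delta_s|\le L's^{-1/2}\ell_s^{1/8}\text{ for all }s\le n\big\}.
$$

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For every $\theta\in\Theta$ and every $n$,*
$$
\mathsf P(G_n(\theta))\le\exp\Big\{-\tfrac n4|\Psi(\theta)|^2-\kappa(\theta)\log n+C\ell_n^{3/4}\Big\}.
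$$

*(b) If $\theta\in\mathcal E$, then $\log\Lambda_n(\theta)/\log n\to-\kappa(\theta)$ almost surely under $\mathsf Q_\theta$.*

*Proof.* Policy is the same function of past data under both laws. Therefore
$$
\log\Lambda_n=\sum_{s\le n}\big(D_s\cdot e_s-\tfrac12|D_s|^2\big),\qquad D_s=f(a_s)-g(a_s)-X_s\theta .
$$
Write $D_s=u_s+r_s$, where $u_s=\Psi+K\delta_s$. Lipschitz continuity gives $|r_s|\le C|\delta_s|$. If $\theta$ is within $c/2$ of $\mathcal E$, then also $|r_s|\le C|\delta_s|^2$. This follows from Taylor's theorem when $|\delta_s|<c/2$, and from the Lipschitz bound otherwise. Since $K=0$ for all other $\theta$, in every case
$$
|u_s\cdot r_s|\le C|\Psi||\delta_s|+C|\delta_s|^3. \tag{3.2}
$$

The vector $r_s$ is known before date $s$. Hence
$$
N_n=\exp\sum_{s\le n}\big(r_s\cdot e_s-\tfrac12|r_s|^2\big)
$$
has mean one under $\mathsf Q_\theta$, and
$$
\log(\Lambda_n/N_n)=\sum u_s\cdot e_s-\tfrac12\sum|u_s|^2-\sum u_s\cdot r_s. \tag{3.3}
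$$
On $G_n(\theta)$ we have $\sum|\delta_s|\le C\sqrt n\,\ell_n^{1/8}$ and $\sum|\delta_s|^3\le C$. Put $z_n=\sqrt n\,|\Psi|\,\ell_n^{1/8}+\ell_n^{3/4}$. The first sum in (3.3) is at most $Cz_n$ in absolute value, by the second and third entries of $T_n$. So is the last sum, by (3.2). The fourth entry of $T_n$ shows that
$$
\sum|u_s|^2=n|\Psi|^2+2\Psi\cdot K\sum\delta_s+\operatorname{tr}\Big(K\sum\delta_s\delta_s'\,K'\Big)
$$
is within $Cz_n$ of $n|\Psi|^2+2\kappa(\theta)\log n$. Thus, on $G_n(\theta)$,
$$
\Big|\log(\Lambda_n/N_n)+\tfrac n2|\Psi|^2+\kappa(\theta)\log n\Big|\le Cz_n. \tag{3.4}
$$
The right side is at most $\frac n4|\Psi|^2+C\ell_n^{3/4}$, for a larger $C$. Part (a) follows by integrating $\Lambda_n$ over $G_n(\theta)$ under $\mathsf Q_\theta$.

For (b), Lemma 3.1 shows that $\mathsf Q_\theta$-almost surely there is an integer $L'$ for which all the events $G_n(\theta)$ occur. Then $\sum_s|r_s|^2\le C\sum_s|\delta_s|^4<\infty$. A martingale converges almost surely on the event that its conditional variances are summable, so $\log N_n$ has a finite limit. Now apply (3.4) with $\Psi=0$. □

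A model survives as long as any one parameter value does. With a continuum of values, this could cost a power of $n$. Regularity of the equilibria rules that out.

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold, and fix $L,\gamma,\rho\in(0,\infty)$. Let $F$ be the set of $\theta\in\Theta$ at distance at least $\rho$ from every equilibrium with index below $\gamma$. Then*
$$
\mathsf P(\mathcal C_n\cap F\ne\emptyset)\le n^{-\gamma+o(1)},
$$
*uniformly over the menu.*

*Proof.* Let $F_n$ be a maximal subset of $F$ whose points are at least $n^{-1/2}$ apart. If $\theta\in\mathcal C_n\cap F$, there is $\tilde\theta\in F_n$ such that $h=\theta-\tilde\theta$ satisfies $|h|\le n^{-1/2}$.

Replacing $\theta$ by $\tilde\theta$ adds $h$ to $\delta_s$ and $X_sh$ to $e_s$. It therefore changes $\delta_s$ by at most $s^{-1/2}$ for $s\le n$, and changes $\sum e_s$ by at most $C\sqrt n$. Both $|\sum e_s|$ and $\sum|\delta_s|$ are at most $C\sqrt n\,\ell_n^{1/8}$, so $\sum e_s\delta_s'$ and $\sum\delta_s\delta_s'$ change by at most $C\ell_n^{1/8}$. Since $V$ is Lipschitz, $V\log n$ changes by at most $C$. Hence $G_n(\tilde\theta)$ occurs for a constant $L'$ that does not depend on $n$, and
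$$
\mathsf P(\mathcal C_n\cap F\neq\emptyset)\le\sum_{\tilde\theta\in F_n}\mathsf P(G_n(\tilde\theta)).
$$

Take $n$ large and split the sum. There are at most $Cn^{k/2}$ points of $F_n$ farther than $\ell_n/\sqrt n$ from $\mathcal E$. Each has $n|\Psi|^2\ge c^2\ell_n^2$. By Lemma 3.2(a), their total contribution vanishes faster than any power of $n$.

There are at most $C\ell_n^k$ other points. Each lies within $\ell_n/\sqrt n<\rho$ of an equilibrium, which must therefore have index at least $\gamma$. Since $\kappa(\cdot)$ is Lipschitz near each equilibrium, such a point has $\kappa(\tilde\theta)\ge\gamma-C\ell_n/\sqrt n$. By Lemma 3.2(a), these points contribute at most $n^{-\gamma}\exp(C\ell_n^{3/4})$. □

We can now identify the best possible Type II error exponent.

**Theorem 3.4.** *Fix a model satisfying Assumption 2.1 and a level $\alpha\in(0,1)$. The test $\tau_L$ has level $\alpha$ for all sufficiently large $L$. Fix such an $L$. For every economy $f$ in which Assumption 2.2 holds, every test $\tau$ of level $\alpha$ satisfies*
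$$
\liminf_{n\to\infty}\frac{\log\mathsf P(\tau>n)}{\log n}\ge-\kappa,
$$
*while*
$$
\lim_{n\to\infty}\frac{\log\mathsf P(\tau_L>n)}{\log n}=-\kappa .
$$

*Proof.* If $\sup_nT_n(\theta)\le L$ for some $\theta\in\Theta$, then $\tau_L=\infty$. So Lemma 3.1 gives the level.

The lower bound is trivial if $\kappa=\infty$. Otherwise, let $\theta$ be an equilibrium with index $\kappa$. For $\lambda>\kappa$,
$$
\mathsf P(\tau>n)=\mathsf E^{\mathsf Q_\theta}\big[\Lambda_n\mathbf 1_{\{\tau>n\}}\big]\ge n^{-\lambda}\,\mathsf Q_\theta\big(\tau=\infty,\ \Lambda_n\ge n^{-\lambda}\big).
$$
By Lemma 3.2(b), the last probability converges to $\mathsf Q_\theta(\tau=\infty)\ge1-\alpha$. Let $\lambda$ decrease to $\kappa$.

The matching upper bound for $\tau_L$ is trivial if $\kappa=0$. Otherwise, apply Lemma 3.3 with any $\gamma\in(0,\kappa)$. Then $F=\Theta$, and the event in that lemma is $\{\tau_L>n\}$. □

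A self-confirming model with a positive index is thus rejected with probability one, but its lifetime has a power law tail. The expected lifetime is infinite if $\kappa<1$ and finite if $\kappa>1$. This distinction governs the validation dynamics.

**Theorem 3.5.** *Consider the validation process of Section 2.5.*

*(a) Suppose $\kappa^*<1$, and fix $\rho>0$. Call a date good if the agent's belief is within $\rho$ of an equilibrium of his current model whose index is below $\kappa^*+\rho$. The fraction of good dates converges to one almost surely.*

*(b) Suppose $\kappa^*>1$. Almost surely, the fraction of dates at which any given model is used has a positive lower limit.*

*Proof.* (a) Choose numbers satisfying
$$
\kappa^*<\lambda'<\lambda<p<\gamma<\min\{1,\kappa^*+\rho\},\qquad 1<q<p/\lambda .
$$
Let $B_j$ be the number of bad dates in spell $j$, with $B_j=0$ if that spell never begins.

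If $B_j>n$, the spell contains a bad date $s\ge n$ that is not its last. Then there is $\theta\in\mathcal C_s\subset\mathcal C_n$. For large $n$,
$$
|\theta_s-\theta|\le Ls^{-1/2}\ell_s^{1/8}\le\rho/2 .
$$
So $\theta$ is at distance at least $\rho/2$ from every equilibrium with index below $\gamma$. Conditioning on the model selected and applying Lemma 3.3, we find that $B_j>n$ has probability at most $n^{-\gamma+o(1)}$, uniformly in $j$.

It follows that $\sup_j\mathsf EB_j^p<\infty$, so that $\sum_jj^{-q}B_j^p<\infty$ almost surely. Since $p<1$,
$$
\sum_{j\le J}B_j\le\Big(\sum_{j\le J}B_j^p\Big)^{1/p}=O(J^{q/p})\quad\text{almost surely.} \tag{3.5}
$$
If some spell never ends, there are only finitely many bad dates and the claim follows.

For the remaining paths, fix a model $i$ with $\kappa_i<\lambda'$. By Theorem 3.4, for large $n$ each spell lasts more than $n$ periods with conditional probability at least $\pi_in^{-\lambda'}$. For large $J$, the probability that the first $J$ spells each last at most $J^{1/\lambda}$ periods is therefore at most
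$$
\big(1-\pi_iJ^{-\lambda'/\lambda}\big)^J\le\exp\big(-\pi_iJ^{1-\lambda'/\lambda}\big).
$$
This is summable. By the Borel–Cantelli lemma, the first $J$ spells occupy more than $J^{1/\lambda}$ periods for all large $J$. By (3.5), at any date in spell $J+1$ the fraction of bad dates so far is $O(J^{q/p-1/\lambda})$, which tends to zero.

(b) Let $\tau^j$ be the length of spell $j$, and choose $1<p<\gamma<\min\{2,\kappa^*\}$. By Lemma 3.3 with $F=\Theta$, the $p$-th moment of $\tau^j$ conditional on earlier spells is bounded by a constant. Averages of martingale differences with bounded $p$-th moments converge to zero almost surely (Hall and Heyde (1980), Theorem 2.18). Hence $\sum_{j\le J+1}\tau^j\le(C+o(1))J$. By the same result, model $i$ is selected in at least $(\pi_i-o(1))J$ of the first $J$ spells. Each spell lasts at least one period, so the lower limit of its share is at least $\pi_i/C$. □

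For a finite menu with $\kappa^*<1$, part (a) says that the dominant models are among those with the smallest Lucas index. This conclusion about models holds for any tests of level below one that attain the exponent of Theorem 3.4. To see this, let $B_j$ be the length of spell $j$ if its model has index above $\kappa^*$, and zero otherwise. Then repeat the proof with $\gamma$ below both one and the next smallest index.

So far $\sigma$ has been arbitrary. Now let the agent's payoff be $U(a,z)$, where $z$ is the mean outcome and $U$ is $C^1$. The true payoff is $W(a)=U(a,f(a))$. Let $M=\max_{a\in A}|\nabla_zU(a,f(a))|$.

**Theorem 3.6.** *Consider the validation process of Section 2.5 with $\kappa^*<1$. Suppose that $W$ is strongly concave with modulus $\mu>0$. Suppose also that at every equilibrium $\theta$ of every model, $\sigma(\theta)$ maximizes $U(a,g(a)+X(a)\theta)$ over $A$, and $\Omega(\theta)\ge\omega I$ for a common $\omega>0$. Then, almost surely,*
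$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Big(\max_AW-W(a_t)\Big)\le\frac{M^2}{\mu\omega}\,\kappa^*,
$$
*where $t$ is calendar time. In particular, if $\kappa^*=0$, the fraction of dates at which policy lies in any given neighborhood of the optimum converges to one.*

*Proof.* Let $\theta$ be an equilibrium and $a^*=\sigma(\theta)$. The true and perceived mean outcomes agree at $a^*$. So $\nabla W(a^*)$ equals the gradient of the perceived payoff plus $\Gamma'\nabla_zU$. The perceived gradient has a nonpositive inner product with $a-a^*$ for every $a\in A$. By strong concavity,
$$
W(a)-W(a^*)\le M|\Gamma|\,|a-a^*|-\frac\mu2|a-a^*|^2\le\frac{M^2|\Gamma|^2}{2\mu}.
$$
Since $2\kappa(\theta)\ge\omega|\Gamma|^2$, the loss at $a^*$ is at most $M^2\kappa(\theta)/(\mu\omega)$.

Both $W$ and $\sigma$ are Lipschitz, so the loss at a good date is at most $M^2(\kappa^*+\rho)/(\mu\omega)+C\rho$. The loss at a bad date is bounded. Apply Theorem 3.5(a) and let $\rho\to0$ along a sequence. The last statement follows because the loss is bounded away from zero outside any neighborhood of the optimum. □

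The condition on $\Omega$ cannot be dropped. An equilibrium at which policy does not react to the estimates has index zero, however poor that policy is.

## 4. Examples

The first example has control without expectational feedback, the second has feedback without control, and the third has both.

4.1. **A Monopolist With Linear Models.** A seller with no costs sets a price $a$ in a compact interval $A\subset(0,\infty)$ and sells $f(a)+\varepsilon$. Assume that $f>0$, that $f'<0$, and that revenue $af(a)$ is strongly concave with an interior maximizer $a^o$. Model $b>0$ asserts that mean sales are $\theta-ba$. Its policy $\sigma(\theta)$ is the projection of $\theta/(2b)$ on $A$.

The function $\Psi(\theta)=f(\sigma(\theta))+b\sigma(\theta)-\theta$ has slope at most $-1/2$, so it has exactly one zero. An interior price $a$ is the equilibrium price of the model with $b=f(a)/a$. Every interior price is therefore self-confirming for some linear model.

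At this equilibrium $V=1$, $D\sigma=1/(2b)$ and $\Gamma=f'(a)+b$. Hence
$$
\kappa=\frac{(1-\eta(a))^2}{8},
$$
where $\eta(a)=-af'(a)/f(a)$ is the true elasticity of demand. The index vanishes exactly where the monopolist's first order condition holds.

Let the menu be a countable set of slopes whose equilibrium prices form a dense subset of a compact interval that contains $a^o$ and lies in the interior of $A$. Let $\Theta$ be a compact interval containing all the equilibria. The assumptions then hold uniformly, $\Omega=1/(4b^2)$ is bounded away from zero, and $\kappa^*=0$. By Theorem 3.6, the seller's long run average revenue equals the full information maximum. If $f$ is not linear, every model he ever uses is false. The conclusion holds even if he draws each new slope at random and discards all earlier data.

4.2. **The Cobweb Model.** Let the price be $f(a_t)+\varepsilon_t$, where $a_t$ is the price forecast. There is a single model, which says that the price has a constant mean $\theta$. Take $\Theta=A$, an interval, and let $\sigma$ be the projection on $A$. After a rejection the forecaster restarts his sample mean.

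The self-confirming equilibria are the fixed points of $f$, that is, the rational expectations equilibria. Suppose that they are interior and that $f'\ne1$ at each. Then
$$
\kappa(\theta)=\tfrac12f'(\theta)^2 .
$$
When there is one equilibrium, Theorem 3.4 gives an exact answer to the question of Bray and Savin (1986) in this economy. Under an optimal test, the feedback goes undetected for $n$ periods with probability $n^{-f'(\theta)^2/2+o(1)}$.

When there are several equilibria, validation selects among those with the smallest $|f'|$, provided that this is below $\sqrt2$. The criterion differs from E-stability, which requires $f'<1$ (Evans and Honkapohja (2001)). Suppose there are three equilibria, with slopes $-2$, $1.2$ and $-2$. Their indices are $2$, $0.72$ and $2$. The economy spends almost all its time near the middle one, which is E-unstable. Spells that linger there are rare, but they are so hard to reject that they account for almost all dates.

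4.3. **The Phillips Curve.** Consider a fixed design version of the economy in Sargent (1999). The government sets an inflation target $a$. Inflation is $a+v$, and unemployment is $u^*-\phi v$ plus a Gaussian shock with variance $\varsigma^2$. Each period supplies two independent observations, one with $v=\nu$ and one with $v=-\nu$. Dividing them by $\varsigma$ gives (2.1). The government minimizes the sum of squared mean inflation and squared mean unemployment. In each model it projects its estimate on a rectangle $\Theta$ that has the equilibrium in its interior, and $A$ contains all the resulting targets.

The Keynesian model says that mean unemployment is $\beta_0+\beta_1(a+v)$, and recommends $a=-\beta_0\beta_1/(1+\beta_1^2)$. Its unique equilibrium has $\beta_1=-\phi$ and the Nash inflation rate $a^*=\phi u^*$, and $D\Psi$ is nonsingular there. In the coordinates $(\beta_0+\beta_1a^*,\beta_1)$,
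$$
V=\frac{\varsigma^2}{2}\operatorname{diag}(1,\nu^{-2}),\qquad
D\sigma=\frac{(\phi,\,-u^*)}{1+\phi^2},\qquad
|\Gamma|^2=\frac{2\phi^2}{\varsigma^2}.
$$
Therefore
$$
\kappa=\frac{\phi^2\big(\phi^2+(u^*/\nu)^2\big)}{2(1+\phi^2)^2}.
$$
For $u^*=5$, $\phi=1$ and $\nu=0.3$, the index is about $35$. It is large because the slope is estimated imprecisely and policy is very sensitive to it.

Now add finitely many models in which mean unemployment is $\beta_0-ba+\beta_1v$, each with a fixed long run tradeoff $b\ge0$. The case $b=0$ is the natural rate hypothesis. Model $b$ recommends $a=b\beta_0/(1+b^2)$, and has a unique regular equilibrium with inflation $bu^*$. Its index is
$$
\kappa=\frac{b^4}{2(1+b^2)^2}<\frac12 .
$$
All these models fit perfectly in equilibrium. At the parameter values above, Theorem 3.5 shows that the one with the smallest $b$ is used almost always. If the natural rate model is on the menu, the outcome is the Ramsey policy of zero inflation. This does not contradict the Phillips curve results of Cho and Kasa, which concern a different test and a constant gain.

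## 5. Concluding Remarks

Self-confirming models cannot be refuted by equilibrium data, but they can be ranked by the data generated while they are being learned. For the class of economies studied here, the ranking under optimal testing is given by one number, which combines a model's error about the marginal effect of policy with the sampling variation of the policy it recommends. The same error determines the payoff that the model forgoes. This is why a purely statistical procedure can select good policy.

The results have definite limits. The economy is stationary, has no lagged state variables, and has Gaussian shocks of known variance. The gain is $1/n$, so the theorems do not cover an agent who discounts old data within a spell. The boundary case $\kappa^*=1$ is left open. Finally, evidence accumulates with the logarithm of time, so a model with a small index can last a very long while. Under the conditions of Theorem 3.6, such a model is also one whose equilibrium policy costs little.
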